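\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\cl}{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{On Bregman functions without continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C\subset\RR^n$ be a convex body and $h$ a Legendre function with domain $C$, possibly discontinuous or unbounded. We show that $h$ is Bregman exactly when $C$ is a polytope on which $h$ is strictly convex, as Pauwels proved for continuous $h$. He conjectured that, without continuity, strict convexity remains equivalent to the first of Bregman's two conditions. We determine the domains on which this is true: they are the bodies which are polyhedral at every non-extreme point. The conjecture thus holds for $n\le2$ and fails for every $n\ge3$. The same geometric condition governs algorithms. When it holds, the Bregman gradient and proximal methods converge for every strictly convex $h$. When it does not, they fail to converge for some bounded, strongly convex $h$ and some convex objective with Lipschitz gradient.
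\end{abstract}

\section{Introduction}

Throughout, $C\subset\RR^n$ is a convex set with nonempty interior. It is a \emph{convex body} if it is also compact. A function $h\colon\RR^n\to\RR\cup\{+\infty\}$ is \emph{Legendre with domain $C$} \cite[Section 26]{rockafellar} when the following hold.
\begin{itemize}
\item $h$ is convex, lower semicontinuous, and finite exactly on $C$.
\item $h$ is essentially smooth: it is $C^1$ on $\inte C$ and, for $z\in\bd C$ and $x\in\inte C$,
\[
\lim_{t\downarrow0}\langle\nabla h(z+t(x-z)),x-z\rangle=-\infty .
\]
\item $h$ is strictly convex on $\inte C$.
\end{itemize}
We require neither continuity nor boundedness of $h$ on $C$. For $y\in C$ and $x\in\inte C$, the Bregman divergence is
\[
D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
\]
Continuity of $h$ is always meant relative to $C$. We identify linear forms with vectors, write $B_r(y)$ for an open ball and set $s_+=\max\{s,0\}$.

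\subsection{Fej\'erian sequences}

Let $C$ be a convex body, let $f\colon C\to\RR$ be convex and lower semicontinuous, and let $S$ be the set of minimizers of $f$ on $C$. We use the terminology of \cite{pauwels}.

\begin{definition}
A sequence $(x_k)_{k\in\NN}$ in $\inte C$ is weak $D$-Fej\'er if its accumulation points belong to $S$ and $D_h(y,x_k)$ converges in $\RR$ for each $y\in S$.
\end{definition}

\subsection{Algorithmic examples}\label{sec:examples}

Since $C$ is bounded, the conjugate $h^*$ is finite and $\nabla h^*\colon\RR^n\to\inte C$ is the inverse of $\nabla h$ \cite[Theorem 26.5]{rockafellar}. Suppose that $f$ is convex and finite on $\RR^n$. Take $x_0\in\inte C$ and steps $\alpha_k>0$ with $\sum_k\alpha_k=+\infty$.

\paragraph{Bregman gradient (mirror descent, NoLips):} for $f$ differentiable with $h-\alpha_kf$ convex,
\begin{equation}\label{eq:grad}
x_{k+1}=\nabla h^*(\nabla h(x_k)-\alpha_k\nabla f(x_k)).
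\end{equation}

\paragraph{Bregman proximal minimization:}
\begin{equation}\label{eq:prox}
x_{k+1}=\arg\min_{x\in C}\ \alpha_kf(x)+D_h(x,x_k).
\end{equation}
As $h$ has no subgradient on $\bd C$, we have $x_{k+1}\in\inte C$ and $\nabla h(x_k)-\nabla h(x_{k+1})\in\alpha_k\partial f(x_{k+1})$.

\medskip
For both methods and all $y\in C$, one has the classical estimate \cite{chenteboulle,bbt}, which makes no use of continuity of $h$:
\begin{align*}
D_h(y,x_k)-D_h(y,x_{k+1})&=D_h(x_{k+1},x_k)+\langle\nabla h(x_k)-\nabla h(x_{k+1}),x_{k+1}-y\rangle\\
&\ge\alpha_k(f(x_{k+1})-f(y)).
\end{align*}
The choice $y=x_k$ shows that $f(x_k)$ is nonincreasing. The choice $y\in S$ then shows that $D_h(y,x_k)$ is nonincreasing and that $f(x_k)\to\min_Cf$. Both sequences are therefore weak $D$-Fej\'er.

\subsection{Sequential convergence analysis}

The usual proof that a weak $D$-Fej\'er sequence converges rests on two conditions going back to Bregman \cite{bregman}. They ask that, for all $y\in C$ and all sequences $(x_k)_{k\in\NN}$ in $\inte C$,
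\begin{align}
D_h(y,x_k)\to0\quad&\Longrightarrow\quad x_k\to y,\tag{A}\label{eq:A}\\
x_k\to y\quad&\Longrightarrow\quad D_h(y,x_k)\to0.\tag{B}\label{eq:B}
\end{align}
We call a Legendre function \emph{Bregman} if it satisfies both.

For $h$ continuous on a convex body $C$, Pauwels \cite[Theorem 1]{pauwels} proved that \eqref{eq:A} is equivalent to strict convexity of $h$ on $C$, sufficiency being due to Kiwiel \cite[Lemma 2.16]{kiwiel}, and that \eqref{eq:B} is equivalent to $C$ being a polytope. In \cite[Section 4]{pauwels} he extended the second statement to continuous $h$ on closed sets and to bounded $h$ on compact sets. He also conjectured there that the first equivalence does not need continuity.

The classical argument thus gives convergence only for strictly convex functions on polytopes. Some assumption is needed: nonconvergent mirror descent sequences were constructed by Bolte and Pauwels \cite{boltepauwels} and, for policy optimization, by Li and Wei \cite{liwei}. In both examples $h$ fails to be strictly convex on the boundary. In the positive direction, Chen, Fan and So \cite{chenfanso} obtain convergence for subanalytic objectives, but for separable $h$, whose domain is a product of intervals.

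\subsection{Main results}

We ask what \eqref{eq:A} and \eqref{eq:B} mean for an arbitrary Legendre function, and on which domains strict convexity alone is enough. Following Klee \cite{klee}, a convex set is \emph{polyhedral at} one of its points if it coincides with a polyhedron in a neighborhood of that point. For $x,y\in C$, set
\[
J(y,x)=h(y)+h(x)-2h\Big(\frac{x+y}2\Big).
\]
The function $h$ is \emph{locally uniformly convex on $C$} if, for $y\in C$ and $(x_k)_{k\in\NN}$ in $C$, $J(y,x_k)\to0$ implies $x_k\to y$. Constant sequences show that this implies strict convexity on $C$.

\begin{theorem}\label{th:functions}
Let $C\subset\RR^n$ be closed and convex with nonempty interior, and let $h$ be any Legendre function with domain $C$.
\begin{itemize}
\item \eqref{eq:A} is equivalent to local uniform convexity of $h$ on $C$.
\item \eqref{eq:B} is equivalent to $C$ being polyhedral at each of its points, that is, to $C$ being a polytope if it is bounded. In this case $h$ is continuous on $C$.
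\end{itemize}
Moreover, $h$ is Bregman if and only if it is strictly convex on $C$ and $C$ is polyhedral at each of its points.
\end{theorem}

Our main result concerns the following weakening of polyhedrality:
\begin{equation}
C\text{ is polyhedral at each of its points which is not an extreme point.}\tag{P}\label{eq:P}
\end{equation}

\begin{theorem}\label{th:domains}
Let $C\subset\RR^n$ be a convex body and let $h$ range over the Legendre functions with domain $C$. The following are equivalent.
\begin{itemize}
\item[(i)] $C$ satisfies \eqref{eq:P}.
\item[(ii)] For every $h$, \eqref{eq:A} is equivalent to strict convexity of $h$ on $C$.
\item[(iii)] For every $h$ strictly convex on $C$ and every objective $f$, all weak $D$-Fej\'er sequences converge.
\item[(iv)] For every strongly convex $h$, every convex $f\colon\RR^n\to\RR$ with Lipschitz gradient such that $h-f$ is convex, and every $x_0\in\inte C$, the sequence \eqref{eq:grad} with $\alpha_k=1$ converges.
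\item[(v)] Statement (iv) holds with \eqref{eq:prox} in place of \eqref{eq:grad}.
\end{itemize}
If \eqref{eq:P} fails, each of (ii)--(v) fails for some $h$ which is bounded on $C$ and $C^\infty$ with positive definite Hessian on $\inte C$.
\end{theorem}

Every planar convex body satisfies \eqref{eq:P}, since it coincides with a half-plane near a non-extreme boundary point. In any dimension, so do polytopes, strictly convex bodies, and intersections of a strictly convex body with a polyhedron. For $n\ge3$, the product of an $(n-1)$-dimensional Euclidean ball with a segment does not. Hence the conjecture of \cite{pauwels} is true for $n\le2$ and false for all $n\ge3$, even for bounded $h$. Theorem \ref{th:domains} also extends the convergence guarantee of \cite{pauwels} from polytopes to all bodies satisfying \eqref{eq:P}, and shows that strict convexity of $h$ is insufficient on every other body. Our counterexamples are discontinuous, and we make no claim about convergence for continuous $h$ when \eqref{eq:P} fails.

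Theorem \ref{th:functions} is the combination of Propositions \ref{prop:B}, \ref{prop:luc} and \ref{prop:Apos}; its proof is a short refinement of known arguments. In Theorem \ref{th:domains}, (i) implies (ii) by Propositions \ref{prop:luc} and \ref{prop:Apos}, (i) implies (iii) by Proposition \ref{prop:fejer}, and (iii) implies (iv) and (v) by Section \ref{sec:examples}. Most of the work lies in the converse implications, Propositions \ref{prop:Aneg} and \ref{prop:algo}, which require a counterexample on an arbitrary body violating \eqref{eq:P}. Section \ref{sec:ext} treats domains which are not closed and infinite dimensional spaces.

\section{Condition \eqref{eq:B}}

\subsection{Polyhedral points}

We will use the theorem of Gale, Klee and Rockafellar \cite{gkr}, \cite[Theorem 10.2]{rockafellar}: a lower semicontinuous convex function is continuous on every polytope, and in particular on every segment, contained in its domain.

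\begin{lemma}\label{lem:poly}
Let $y\in C$ and $K_y=\RR_+(C-y)$. Then $C$ is polyhedral at $y$ if and only if the cone $K_y$ is polyhedral. In this case $C$ coincides with $y+K_y$ near $y$, every Legendre function with domain $C$ is continuous at $y$, and
\begin{equation}\label{eq:double}
2x-y\in C\quad\text{for all $x\in C$ close enough to $y$.}
\end{equation}
\end{lemma}

\begin{proof}
The cone $K_y$ depends only on the part of $C$ near $y$. For a polyhedron, it is the cone defined by the constraints active at $y$, and the polyhedron coincides with $y+K_y$ near $y$. This gives one implication, the local description of $C$, and \eqref{eq:double}. Continuity follows because $C$ meets a small cube centered at $y$ in a polytope. Conversely, a polyhedral $K_y$ is generated by finitely many vectors $c_i-y$ with $c_i\in C$. The convex hull of $y$ and the $c_i$ is contained in $C\subset y+K_y$ and coincides with $y+K_y$ near $y$.
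\end{proof}

\begin{lemma}\label{lem:polytope}
A compact convex set, possibly with empty interior, which satisfies \eqref{eq:double} at each of its points is a polytope.
\end{lemma}

\begin{proof}
A point $x\neq y$ as in \eqref{eq:double} is the midpoint of $y$ and $2x-y$. So the extreme points accumulate nowhere, and there are finitely many of them.
\end{proof}

\subsection{The equivalence}

The next lemma uses the blow-up of $D_h$ along chords observed in \cite[Lemma 1]{pauwels}. Comparing with a fixed interior point of the chord removes the need for a bound on $h$.

\begin{lemma}\label{lem:chord}
Let $h$ be Legendre with domain $C$ and let $y\in C$. If $D_h(y,\cdot)$ is bounded on $B_r(y)\cap\inte C$, then $2x-y\in\inte C$ for all $x\in B_{r/2}(y)\cap\inte C$.
\end{lemma}

\begin{proof}
Otherwise $x\ne y$ and there is $z\in(x,2x-y]\cap\bd C$, with $[x,z)\subset B_r(y)\cap\inte C$. For $x'\in(x,z)$,
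\[
D_h(y,x')\ge D_h(y,x')-D_h(x,x')=h(y)-h(x)+\langle\nabla h(x'),x-y\rangle .
\]
Since $x-y$ is a positive multiple of $z-x$, essential smoothness makes the right-hand side tend to $+\infty$ as $x'\to z$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:B}
Let $h$ be Legendre with closed domain $C$. Then \eqref{eq:B} holds if and only if $C$ is polyhedral at each of its points. In this case $h$ is continuous on $C$, and $C$ is a polytope if it is bounded.
\end{proposition}

\begin{proof}
Under \eqref{eq:B}, $D_h(y,\cdot)$ is bounded near $y$ for each $y\in C$. By Lemma \ref{lem:chord} and $C=\cl\inte C$, property \eqref{eq:double} holds at each $y\in C$. It then holds at each point of $C\cap Q$, for any closed cube $Q$, so $C\cap Q$ is a polytope by Lemma \ref{lem:polytope}.

Conversely, let $C$ be polyhedral at $y$. By Lemma \ref{lem:poly}, $h$ is continuous at $y$ and, for $x\in\inte C$ close to $y$,
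\begin{equation}\label{eq:Bbound}
0\le D_h(y,x)\le D_h(y,x)+D_h(2x-y,x)=h(y)+h(2x-y)-2h(x).
\end{equation}
The right-hand side tends to $0$ as $x\to y$.
\end{proof}

\section{Condition \eqref{eq:A}}

\subsection{Intuition: flat chords near a strictly convex edge}

On the body $\{x\in\RR^3: x_1^2\le x_2\le1,\ |x_3|\le1\}$, consider the convex function $\max\{\|x\|^2,x_1^2/x_2\}$, with $0/0=0$. On the edge $x_1=x_2=0$ it equals $x_3^2$. For small $\epsilon>0$, however, it is linear on the chord from $0$ to $(\epsilon,\epsilon^2,1/2)$. These chords approach the edge, and a discontinuity keeps their flatness from passing to the limit. This function is neither Legendre nor strictly convex. We will obtain the same effect with a strictly convex Legendre function, near any point at which \eqref{eq:P} fails.

\subsection{First implication}

We begin with an elementary criterion. Comparisons of this kind between Bregman divergences and moduli of convexity are classical, see \cite{biz,reem}.

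\begin{proposition}\label{prop:luc}
A Legendre function with domain $C$ satisfies \eqref{eq:A} if and only if it is locally uniformly convex on $C$. In particular, \eqref{eq:A} implies strict convexity on $C$.
\end{proposition}

\begin{proof}
Let $y\in C$, $x\in\inte C$ and $m=(x+y)/2$. Then
\[
J(y,x)=D_h(y,m)+D_h(x,m)=D_h(y,x)-2D_h(m,x),
\]
so that $D_h(y,m)\le J(y,x)\le D_h(y,x)$. By the second inequality, local uniform convexity implies \eqref{eq:A}.

Assume \eqref{eq:A} and let $J(y,x_k)\to0$ with $x_k\in C$. Move $x_k$ slightly toward an interior point. As $h$ is continuous on segments, we obtain $x_k'\in\inte C$ with $x_k'-x_k\to0$ and $J(y,x_k')\to0$. The first inequality and \eqref{eq:A} give $(x_k'+y)/2\to y$, hence $x_k\to y$.
\end{proof}

\begin{proposition}\label{prop:Apos}
Let $C$ be closed and satisfy \eqref{eq:P}. Every Legendre function with domain $C$ which is strictly convex on $C$ satisfies \eqref{eq:A}.
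\end{proposition}

\begin{proof}
Suppose that $D_h(y,x_k)\to0$ and that, along a subsequence, $\|x_k-y\|\ge\epsilon>0$. Extracting again, $d_k=\epsilon(x_k-y)/\|x_k-y\|$ converges to some $d\neq0$ with $y+d\in C$. The convex function $D_h(\cdot,x_k)$ differs from $h$ by an affine function, and on $[y,x_k]$ its values lie in $[0,D_h(y,x_k)]$. Hence
\[
0\le J(y+d_k/4,\,y+3d_k/4)\le2D_h(y,x_k)\to0 .
\]
The points $y+d/4$, $y+d/2$ and $y+3d/4$ are not extreme, so $h$ is continuous at each of them by Lemma \ref{lem:poly}. Thus $J(y+d/4,y+3d/4)=0$, which contradicts strict convexity.
\end{proof}

\subsection{Bodies which violate \eqref{eq:P}}\label{sec:geometry}

Both of our counterexamples rest on a reduction to two linear forms. It is a dual form of the theorem of Mirkil \cite{mirkil} and Klee \cite{klee} on cones with closed planar projections. We include a proof, which does not assume the cone to be closed.

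\begin{lemma}[Mirkil, Klee]\label{lem:mirkil}
Let $K\subset\RR^n$ be a convex cone containing $0$ which is not polyhedral. There are linear forms $\xi,\eta$ such that $\eta\ge0$ on $K$, $\xi\le0$ on $K\cap\ker\eta$, and $\xi-t\eta$ takes a positive value on $K$ for every $t\in\RR$.
\end{lemma}

\begin{proof}
Let $K^*$ be the cone of linear forms which are nonnegative on $K$, and write $K^\eta=K\cap\ker\eta$. The inclusion $K^*+\RR\eta\subset(K^\eta)^*$ always holds. If there is no pair as in the statement, then
\begin{equation}\label{eq:dual}
(K^\eta)^*=K^*+\RR\eta\qquad\text{for all }\eta\in K^*.
\end{equation}
We show by induction on $\dim K$ that \eqref{eq:dual} forces $K$ to be polyhedral. Dimension $0$ is trivial. Since linear forms extend from subspaces, we may assume that $K$ spans the ambient space.

Let $\eta\in K^*\setminus\{0\}$, so that $\dim K^\eta<\dim K$. The cone $K^\eta$ inherits \eqref{eq:dual}. Indeed, given $\eta'\in(K^\eta)^*$, choose $t$ with $\eta'+t\eta\in K^*$ and put $\eta''=\eta'+(t+1)\eta\in K^*$. Then $(K^\eta)^{\eta'}=K^{\eta''}$, and the dual of this cone is $K^*+\RR\eta''\subset(K^\eta)^*+\RR\eta'$. By induction $K^\eta$ is polyhedral, and hence so is its dual $K^*+\RR\eta=\RR_+(K^*-\eta)$.

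By Lemma \ref{lem:poly}, applied in the span of $K^*$, the cone $K^*$ is polyhedral at each nonzero point. For $x\in\inte K$, its compact base $\{\eta\in K^*:\eta(x)=1\}$ is thus empty or, by Lemma \ref{lem:polytope}, a polytope. So $K^*$ and $\cl K=K^{**}$ are polyhedral. Finally, a boundary point of $\cl K$ is annihilated by some $\eta\in K^*\setminus\{0\}$, and therefore lies in $(K^*+\RR\eta)^*=(K^\eta)^{**}=K^\eta\subset K$. Hence $K=\cl K$.
\end{proof}

\paragraph{Notation.} Let $C$ be a convex body which violates \eqref{eq:P}. Our statements are invariant under translations and dilations. We may thus assume that $C$ lies in the closed unit ball, is not polyhedral at $0$, and contains a segment $[-e,e]$ with $e\ne0$.

By Lemma \ref{lem:poly}, we can apply Lemma \ref{lem:mirkil} to $K=\RR_+C$. The form $\eta$ it provides is nonzero, and we scale it so that $\|\eta\|=1$. Then $0<\eta\le1$ on $\inte C$. Since $\pm e\in C$, we have $\eta(e)=0$, and then $\xi(e)=0$. Consequently
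\[
[-e,e]\subset F:=\{x\in C:\xi(x)=\eta(x)=0\}\subset\bd C .
\]
For $t\ge0$, set
\[
\mu(t)=\max_C\,(\xi-t\eta),\qquad C_t=\{x\in C:\xi(x)\ge t\eta(x)\}.
\]
The function $\mu$ is continuous, positive and nonincreasing. The compact sets $C_t$ decrease with $t$ and their intersection is $F$. Therefore
\begin{equation}\label{eq:shrink}
\lim_{t\to\infty}\max_{C_t}|u|=0\quad\text{for every continuous $u\colon C\to\RR$ which vanishes on $F$.}
\end{equation}

\begin{lemma}\label{lem:caps}
Given positive numbers $(r_j)_{j\ge1}$, there is a sequence $1=t_1<t_2<\cdots$ tending to $+\infty$ such that, with
\[
w_j=\frac{\xi-t_j\eta}{\mu(t_j)},\qquad W_j=\{x\in C:w_j(x)\ge r_j\},
\]
the sets $W_j$ are pairwise disjoint. Each polytope contained in $C$ meets only finitely many of them.
\end{lemma}

\begin{proof}
By \eqref{eq:shrink}, choose $t_j\ge t_{j-1}+1$ such that $w_i<r_i$ on $C_{t_j}$ for all $i<j$. Since $W_j\subset C_{t_j}$, the sets are disjoint. At each $x\in C$, either $\eta(x)>0$, or $\eta(x)=0$ and $\xi(x)\le0$. In both cases $w_j(x)\le0$ for large $j$. Applying this to the vertices of a polytope proves the last assertion.
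\end{proof}

Note that $w_j(e)=0$ and $\max_Cw_j=1$. We let $z_j\in C$ be a point with $w_j(z_j)=1$.

Essential smoothness will come from the following function, which is built from the characteristic function of a convex cone \cite{vinberg}.

\begin{lemma}\label{lem:beta}
On any convex body $C$ there is a continuous convex function $\beta\colon C\to[-1,0]$ which vanishes on $\bd C$, is $C^\infty$ on $\inte C$, and is essentially smooth. If $\kappa>0$ and $g$ is convex and $C^1$ on $\inte C$, then $\kappa\beta+g$ is essentially smooth.
\end{lemma}

\begin{proof}
For this proof only, place the origin in $\inte C$. Let $C^\circ$ be the polar body and set
\[
\omega(x)=\Big(\int_{C^\circ}(1-\langle s,x\rangle)^{-n-1}\,ds\Big)^{-1/(n+1)},\qquad x\in\inte C .
\]
This function is positive and $C^\infty$. It is concave by the reverse Minkowski inequality for the exponent $-n-1$. For $z\in\bd C$ there is $s_0\in C^\circ$ with $\langle s_0,z\rangle=1$, so that $0\le1-\langle s,z\rangle\le\|z\|\|s-s_0\|$ on $C^\circ$. As $C^\circ$ contains a truncated solid cone with vertex $s_0$, the integral diverges at $z$. By Fatou's lemma, $\omega$ extends continuously by $0$ to $\bd C$.

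Put $\beta=-(\omega/\max_C\omega)^{1/2}$. For $z\in\bd C$, $x\in\inte C$ and $t\in[0,1]$, concavity of $\omega$ gives $\beta(z+t(x-z))\le\sqrt t\,\beta(x)$, with $\beta(x)<0$. The derivative of this convex function of $t$ therefore tends to $-\infty$ as $t\downarrow0$. The corresponding derivative for $g$ is nondecreasing in $t$, so it is bounded above as $t\downarrow0$.
\end{proof}

\subsection{Reverse implication}

\begin{proposition}\label{prop:Aneg}
Let $C$ be a convex body which violates \eqref{eq:P}. There is a Legendre function $h$ with domain $C$, bounded and strictly convex on $C$, and $C^\infty$ with positive definite Hessian on $\inte C$, for which \eqref{eq:A} fails.
\end{proposition}

\begin{proof}
We use the notation of Section \ref{sec:geometry}. Let $\epsilon_j=2^{-j}$ and apply Lemma \ref{lem:caps} with $r_j=\epsilon_j/2$. Fix a convex $C^\infty$ function $\theta$ on $\RR$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[2,+\infty)$, and set $\theta_j(s)=(1-\epsilon_j)\epsilon_j\theta(s/\epsilon_j)$. Then $\theta_j$ vanishes on $(-\infty,\epsilon_j]$ and
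\begin{equation}\label{eq:theta}
0\le\theta_j'\le1-\epsilon_j,\qquad(1-\epsilon_j)(s-2\epsilon_j)\le\theta_j(s)\le s_+ .
\end{equation}
For $x\in C$, define
\[
g(x)=\|x\|^2+\sum_{j\ge1}\theta_j\big(2w_j(x)-\|x\|^2\big),\qquad h(x)=\beta(x)+g(x),
\]
and let $h=+\infty$ outside $C$.

The $j$-th term of the series vanishes in a neighborhood of each point of $C\setminus W_j$. So at most one term is nonzero at each point of $C$, and $0\le g\le3$. The terms are continuous and nonnegative, so $h$ is lower semicontinuous. On any polytope contained in $C$, the function $g$ coincides with a finite truncation of its defining formula, which is $C^\infty$ on $\RR^n$. At a point $x\in C$, the Hessian of such a truncation is either $2I$ or, for a single $j$,
\[
2(1-\theta_j')I+4\theta_j''\,(w_j-x)(w_j-x)^T\succeq2\epsilon_jI,
\]
where the derivatives of $\theta_j$ are evaluated at $2w_j(x)-\|x\|^2$. Applied to segments, this shows that $g$ is strictly convex on $C$. Applied to small cubes, it shows that $g$ is $C^\infty$ with positive definite Hessian on $\inte C$. By Lemma \ref{lem:beta}, $h$ is Legendre and has the stated regularity.

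Let $u_j=(z_j\pm e)/2\in C$, with the sign chosen so that $\|u_j\|\ge\|e\|/2$. For $s\in\{1/2,1\}$ we have $2w_j(su_j)=s\ge\epsilon_j$, so $su_j\in W_j\subset C_{t_j}$ and
\[
h(su_j)=\beta(su_j)+\|su_j\|^2+\theta_j\big(s-\|su_j\|^2\big).
\]
The argument of $\theta_j$ lies in $[0,1]$. By \eqref{eq:shrink} and \eqref{eq:theta}, $h(su_j)\to s$ as $j\to\infty$. Since $h(0)=0$, we get
\[
J(0,u_j)=h(u_j)-2h(u_j/2)\to0,
\]
although $u_j$ does not tend to $0$. By Proposition \ref{prop:luc}, \eqref{eq:A} fails.
\end{proof}

\section{Sequential convergence}

\subsection{First implication}

Under \eqref{eq:P}, condition \eqref{eq:B} may fail at extreme points, so the classical argument is not available. Instead we translate the iterates along the segment joining two accumulation points. Sets which allow such translations were studied in \cite{asw} under the name of locally nonconical sets.

\begin{proposition}\label{prop:fejer}
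Let $C$ be a convex body satisfying \eqref{eq:P}, and let $h$ be Legendre with domain $C$ and strictly convex on $C$. Then every weak $D$-Fej\'er sequence converges.
\end{proposition}

\begin{proof}
Suppose that $(x_k)_{k\in\NN}$ has two accumulation points $y$ and $y+d$, with $d\ne0$. Both are in $S$, so
\[
\langle\nabla h(x_k),d\rangle=D_h(y,x_k)-D_h(y+d,x_k)+h(y+d)-h(y)
\]
has a finite limit $s$.

Consider a subsequence along which $x_k\to y$, and fix $t\in(0,1)$. The point $z=y+td$ is not extreme, so $C$ is polyhedral at $z$. The cone $K_z$ contains $x_k-z$ and $td$, hence their sum $x_k-y$. By Lemma \ref{lem:poly}, $x_k+td=z+(x_k-y)$ belongs to $C$ for large $k$, and $h(x_k+td)\to h(z)$. By convexity,
\[
\tfrac14\langle\nabla h(x_k),d\rangle\le h(x_k+d/2)-h(x_k+d/4),
\]
and in the limit $s/4\le h(y+d/2)-h(y+d/4)$.

Exchanging the two accumulation points gives $-s/4\le h(y+d/2)-h(y+3d/4)$. Adding the two inequalities yields $J(y+d/4,y+3d/4)\le0$, which contradicts strict convexity. The sequence thus has a single accumulation point, and it converges by compactness.
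\end{proof}

\subsection{Reverse implication}

\begin{proposition}\label{prop:algo}
Let $C$ be a convex body which violates \eqref{eq:P}. There exist
\begin{itemize}
\item a Legendre function $h$ with domain $C$, bounded and strongly convex on $C$, and $C^\infty$ on $\inte C$,
\item a convex function $f\colon\RR^n\to\RR$ with Lipschitz gradient, such that $h-f$ is convex,
\item a point $x_0\in\inte C$,
\end{itemize}
such that, for any steps $\alpha_k\in(0,1]$ with $\sum_k\alpha_k=+\infty$, neither the sequence \eqref{eq:grad} nor the sequence \eqref{eq:prox} converges.
\end{proposition}

This covers constant steps as well as the square summable steps usual in mirror descent. We first build $h$ so that, between two level sets of $h^*$, the map $\nabla h^*$ sends the rays $\RR_+w_j$ alternately to the two sides of $e^\perp$. We then build $f$ so that $\nabla h(x_k)$ crosses all these rays while staying between the two level sets.

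Keep the notation of Section \ref{sec:geometry} and set
\[
\gamma=\|e\|\in(0,1],\qquad p=\langle e,\cdot\rangle/\gamma,\qquad\kappa=\gamma/8,\qquad L=16/\gamma .
\]
Thus $|p|\le1$ on $C$ and $p(e)=\gamma$. Apply Lemma \ref{lem:caps} with $r_j=1/L$. Fix a convex $C^\infty$ function $\phi$ on $\RR$ with $\phi=0$ on $(-\infty,0]$ and $\phi'(1)=5$. Define $h=+\infty$ outside $C$ and, on $C$,
\begin{equation}\label{eq:kernel}
h=\kappa\big(\|\cdot\|^2+\beta\big)+\sum_{j\ge1}\phi\circ\ell_j,\qquad\text{where}\quad\ell_j=Lw_j+(-1)^jp-2 .
\end{equation}
We have $\ell_j<0$ on $C\setminus W_j$. So at most one term of the series is nonzero at each point of $C$, and the series is locally finite on $\inte C$. Its terms are convex, continuous and nonnegative. With Lemma \ref{lem:beta}, it follows that $h$ is Legendre, $C^\infty$ on $\inte C$, and strongly convex with modulus $\nu=2\kappa$, and that $-1\le h\le1+\phi(L)$ on $C$. In particular $\nabla h^*$ is $1/\nu$-Lipschitz. Also $h^*$ is $1$-Lipschitz, because $C$ lies in the unit ball.

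\begin{lemma}\label{lem:oscillation}
Let $j\ge1$. There is a positive multiple $v$ of $w_j$ with $h^*(v)=8$. For every positive multiple $v$ of $w_j$ with $6\le h^*(v)\le8$,
\[
(-1)^jp(\nabla h^*(v))\le-\gamma/4 .
\]
\end{lemma}

\begin{proof}
Write $v=aLw_j$ and suppose first that $a\in(0,5]$. Choose $s_a\in(0,1]$ with $\phi'(s_a)=a$, and let
\[
m_a=\max_{s\in\RR}\,(as-\phi(s))=as_a-\phi(s_a)\in[0,a].
\]
On $C$ we have
\[
h-v=\kappa\big(\|\cdot\|^2+\beta\big)+(\phi\circ\ell_j-a\ell_j)-2a+a(-1)^jp+\sum_{i\ne j}\phi\circ\ell_i ,
\]
and therefore
\begin{equation}\label{eq:lower}
(h-v)(x)\ge-\kappa-m_a-2a+a(-1)^jp(x)\qquad\text{for all }x\in C.
\end{equation}

Next consider $x'=rz_j-(1-r)(-1)^je\in C$ for $r\in[0,\gamma/4]$. It satisfies $w_j(x')=r$ and $(-1)^jp(x')\le2r-\gamma\le-\gamma/2$. The value $\ell_j(x')$ is negative for $r=0$ and at least $1$ for $r=\gamma/4$. We may thus choose $r$ so that $\ell_j(x')=s_a$. Then $x'\in W_j$, the terms with $i\ne j$ vanish at $x'$, and
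\begin{equation}\label{eq:upper}
(h-v)(x')\le\kappa-m_a-2a-a\gamma/2 .
\end{equation}

Since $h^*(v)=-\min_C(h-v)$, estimates \eqref{eq:lower} and \eqref{eq:upper} give
\[
2a-1\le h^*(aLw_j)\le4a+1\qquad\text{for }a\in(0,5].
\]
So $h^*(aLw_j)$ is at most $5$ for $0<a\le1$. It is at least $9$ for $a=5$ and hence, by convexity, for all $a\ge5$. By continuity it takes the value $8$, and values in $[6,8]$ occur only for $a\in(1,5)$. For such $a$, apply \eqref{eq:lower} at the minimizer $x=\nabla h^*(v)$ of $h-v$ and compare with \eqref{eq:upper}. This gives $(-1)^jp(x)\le-\gamma/2+2\kappa/a\le-\gamma/4$.
\end{proof}

For $x\in\inte C$ set $\tau(x)=\xi(x)/\eta(x)$, and let $M=8+\sup_Ch$.

\begin{lemma}\label{lem:level}
Let $v=\sigma\xi-\rho\eta$ with $\sigma,\rho>0$ and $2\le h^*(v)\le8$, and let $x=\nabla h^*(v)$. Then
\[
\xi(x)\ge1/\sigma,\qquad\tau(x)>0,\qquad\mu(\tau(x))\le\mu(\rho/\sigma)\le M/\sigma .
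\]
\end{lemma}

\begin{proof}
We have $\sigma\xi(x)-\rho\eta(x)=h^*(v)+h(x)\ge1$. Hence $\xi(x)\ge1/\sigma$ and $\tau(x)\ge\rho/\sigma$. To conclude, recall that $\mu$ is nonincreasing and note that $\sigma\mu(\rho/\sigma)=\max_Cv\le h^*(v)+\sup_Ch\le M$.
\end{proof}

\begin{lemma}\label{lem:objective}
Let $\delta\colon\RR_+\to(0,+\infty)$ be continuous and nonincreasing. There is a convex function $f\colon\RR^n\to\RR_+$, positively homogeneous of degree two and with Lipschitz gradient, whose zero set in $C$ is $F$, and there are continuous functions $U,V\ge0$ such that $\nabla f(x)=-U(x)\xi+V(x)\eta$ and
\begin{equation}\label{eq:flat}
f(x)\le\delta(\tau(x))\,U(x)\qquad\text{for all $x\in\inte C$ with $\tau(x)\ge0$.}
\end{equation}
These properties persist when $f,U,V$ are multiplied by the same positive constant.
\end{lemma}

\begin{proof}
Let $\lambda(t)=\exp\big(-\int_0^tds/\delta(s)\big)$, so that $\lambda=-\delta\lambda'$ and $0<\lambda(t)\le\exp(-t/\delta(0))$. Set
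\[
f(x)=\int_0^\infty\big(t\eta(x)-\xi(x)\big)_+^2\,\lambda(t)\,dt .
\]
This function is convex, nonnegative and positively homogeneous of degree two. Its gradient has the stated form with
\begin{align*}
U(x)&=2\int_0^\infty\big(t\eta(x)-\xi(x)\big)_+\lambda(t)\,dt,\\
V(x)&=2\int_0^\infty t\big(t\eta(x)-\xi(x)\big)_+\lambda(t)\,dt .
\end{align*}
Both are Lipschitz because $\lambda$ decays exponentially.

Let $x\in C$. If $\eta(x)>0$ then $f(x)>0$. If $\eta(x)=0$ then $\xi(x)\le0$ and $f(x)=\xi(x)^2\int_0^\infty\lambda$. So the zero set of $f$ in $C$ is $F$.

Finally, let $x\in\inte C$ with $\tau=\tau(x)\ge0$. Monotonicity of $\delta$ and an integration by parts give
\[
\int_\tau^\infty(t-\tau)^2\lambda(t)\,dt\le-\delta(\tau)\int_\tau^\infty(t-\tau)^2\lambda'(t)\,dt=2\delta(\tau)\int_\tau^\infty(t-\tau)\lambda(t)\,dt .
\]
Multiplying by $\eta(x)^2$, we get $f(x)\le\eta(x)\delta(\tau)U(x)$. Since $\eta(x)\le1$, this proves \eqref{eq:flat}.
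\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:algo}]
Let $h$ be given by \eqref{eq:kernel}. By Lemma \ref{lem:oscillation} with $j=1$, there is $v_0=\sigma_0\xi-\rho_0\eta$ with $\sigma_0=\rho_0>0$ and $h^*(v_0)=8$. Set $x_0=\nabla h^*(v_0)$. Take $f$ from Lemma \ref{lem:objective} with
\[
\delta(t)=\frac{\sigma_0\,\mu(t)^2}{6M^2},
\]
and scale it so that $f\le1$ and $U\le\sigma_0$ on $C$ and $\nabla f$ is $\nu$-Lipschitz. Then $h-f$ is convex. Since $f\ge0$ on $\RR^n$ we have $\|\nabla f\|^2\le2\nu f$, and by homogeneity $\langle\nabla f(x),x\rangle=2f(x)$.

We treat both algorithms at once. Put $y_k=x_k$ for \eqref{eq:grad} and $y_k=x_{k+1}$ for \eqref{eq:prox}, and let $v_k=\nabla h(x_k)$ and $H_k=h^*(v_k)$. Then $v_{k+1}=v_k-\alpha_k\nabla f(y_k)$. Hence $v_k=\sigma_k\xi-\rho_k\eta$, where
\[
\sigma_{k+1}=\sigma_k+\alpha_kU(y_k)\in[\sigma_k,2\sigma_k],\qquad\rho_{k+1}=\rho_k+\alpha_kV(y_k)\ge\rho_k .
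\]
The map $\nabla h^*$ is $1/\nu$-Lipschitz and takes the value $y_k$ at an endpoint of $[v_k,v_{k+1}]$. Using $\alpha_k\le1$, we obtain
\begin{equation}\label{eq:taylor}
\big|H_k-H_{k+1}-\langle v_k-v_{k+1},y_k\rangle\big|\le\frac{\|v_{k+1}-v_k\|^2}{2\nu}\le\alpha_kf(y_k).
\end{equation}
As $\langle v_k-v_{k+1},y_k\rangle=2\alpha_kf(y_k)$, it follows that
\begin{equation}\label{eq:energy}
\alpha_kf(y_k)\le H_k-H_{k+1}\le3\alpha_kf(y_k).
\end{equation}

\begin{claim}\label{claim:level}
For all $k\in\NN$, $7+\sigma_0/\sigma_k\le H_k\le8$.
\end{claim}

\noindent\textbf{Proof of the claim.} The upper bound follows from $H_0=8$ and \eqref{eq:energy}. The lower bound holds for $k=0$; assume it for some $k$. By \eqref{eq:energy} and $f\le1$, both $H_k$ and $H_{k+1}$ lie in $[4,8]$. Lemma \ref{lem:level} therefore applies to $v_k$ and to $v_{k+1}$. For either algorithm it gives $\tau(y_k)>0$ and $\mu(\tau(y_k))\le M/\sigma_k$. By \eqref{eq:energy}, \eqref{eq:flat} and $\sigma_{k+1}\le2\sigma_k$,
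\[
H_k-H_{k+1}\le3\delta(\tau(y_k))\,\alpha_kU(y_k)\le\frac{\sigma_0(\sigma_{k+1}-\sigma_k)}{2\sigma_k^2}\le\frac{\sigma_0}{\sigma_k}-\frac{\sigma_0}{\sigma_{k+1}} .
\]
This is what the induction requires.

\medskip
Claim \ref{claim:level} and \eqref{eq:energy} give $\sum_k\alpha_kf(y_k)\le1$. By \eqref{eq:taylor}, $v_{k+1}-v_k\to0$. If $(\sigma_k)_{k\in\NN}$ were bounded by some $\bar\sigma$, Lemma \ref{lem:level} would place every $y_k$ in the compact set $\{x\in C:\xi(x)\ge1/\bar\sigma\}$, on which $f$ has a positive minimum. This is impossible because $\sum_k\alpha_k=+\infty$. So $\sigma_k\to+\infty$. By Lemma \ref{lem:level} again, $\mu(\rho_k/\sigma_k)\to0$. Since $\mu$ is positive and nonincreasing, $\rho_k/\sigma_k\to+\infty$.

For $j\ge2$, let $k_j$ be the first index $k$ such that $\rho_{k+1}/\sigma_{k+1}\ge t_j$. Then $k_j\to\infty$ and $\rho_{k_j}/\sigma_{k_j}<t_j$. The segment $[v_{k_j},v_{k_j+1}]$ thus contains a positive multiple $\bar v_j$ of $\xi-t_j\eta$, that is, of $w_j$, and $\bar v_j-v_{k_j}\to0$. By convexity $h^*(\bar v_j)\le8$. Since $h^*$ is Lipschitz and $H_{k_j}\ge7$, we also have $h^*(\bar v_j)\ge6$ for large $j$. Lemma \ref{lem:oscillation} and the Lipschitz continuity of $\nabla h^*$ now give
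\[
\limsup_{j\to\infty}\,(-1)^jp(x_{k_j})\le-\gamma/4 .
\]
Hence $\liminf_kp(x_k)\le-\gamma/4$ and $\limsup_kp(x_k)\ge\gamma/4$, and $(x_k)_{k\in\NN}$ does not converge.
\end{proof}

\section{Extensions}\label{sec:ext}

Two hypotheses remain in Theorem \ref{th:functions}: the domain is closed and the dimension is finite. We examine each in turn.

\subsection{Domains which are not closed}

Conditions \eqref{eq:A} and \eqref{eq:B} make sense for any Legendre function, with $y$ in its domain $C$. Proposition \ref{prop:luc} does not use closedness, but Proposition \ref{prop:B} needs it. Indeed, let
\[
h(x)=x_1^2/x_2+x_2\log x_2\quad\text{for }x_2>0,\qquad h(0)=0,
\]
and $h=+\infty$ elsewhere in $\RR^2$. This function is Legendre and $D_h(0,x)=x_2$. So \eqref{eq:B} holds, although the domain is not polyhedral at $0$. Polyhedrality still characterizes the domains on which \eqref{eq:B} is automatic.

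\begin{corollary}
Let $C\subset\RR^n$ be the domain of some Legendre function. Then \eqref{eq:B} holds for all Legendre functions with domain $C$ if and only if $C$ is polyhedral at each of its points.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:poly} and \eqref{eq:Bbound}. For necessity, let $h$ be Legendre with domain $C$. So is $g=\exp\circ\,h$, and
\[
D_g(y,x)=g(y)+g(x)\big(D_h(y,x)+h(x)-h(y)-1\big).
\]
If $g$ satisfies \eqref{eq:B}, then $h$ is bounded above on $\inte C$ near each $y\in C$. By lower semicontinuity, $C$ contains all points of $\cl C$ near $y$. Lemma \ref{lem:chord} applied to $g$ then gives \eqref{eq:double} at each point of $C$. For a small closed cube $Q$ centered at $y$, the set $C\cap Q$ is compact, and it is a polytope by Lemma \ref{lem:polytope}.
\end{proof}

\subsection{Infinite dimension}

In a real Banach space $X$, define Legendre and Bregman functions as above, with G\^ateaux differentiability on $\inte C$ and convergence in norm. A norm is \emph{polyhedral} if the unit ball of each finite dimensional subspace is a polytope. We use the following known results.
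\begin{itemize}
\item An infinite dimensional Banach space with a polyhedral norm contains an isomorphic copy of $c_0$. A separable Banach space with a polyhedral norm has a sequence $(f_i)_{i\ge1}$ of norm one functionals such that each $x$ satisfies $\|x\|=|f_i(x)|$ for some $i$ (Fonf \cite{fonf}).
\item Every separable Banach space has an equivalent norm $N$ such that $N^2$ is G\^ateaux differentiable and locally uniformly convex \cite[Chapter II]{dgz}.
\end{itemize}

\begin{corollary}
If a Banach space $X$ carries a Bregman function with closed bounded domain, then $X$ has an equivalent polyhedral norm. The converse holds if $X$ is separable. In particular, no infinite dimensional reflexive space carries such a function.
\end{corollary}

\begin{proof}
Let $h$ be such a function, with $0\in\inte C$. Its restriction to a finite dimensional subspace $E$ is Legendre with domain $C\cap E$ and satisfies \eqref{eq:B}. By Theorem \ref{th:functions}, $C\cap E$ is a polytope. So $C\cap(-C)$ is the unit ball of an equivalent polyhedral norm. The last assertion follows since a reflexive space does not contain $c_0$.

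Conversely, give $X$ a polyhedral norm, take $f_i$ and $N$ as above, and set $g_i=(1+1/i)f_i$. The closed convex set $C=\{x:\sup_i|g_i(x)|\le1\}$ contains $B_{1/2}(0)$, and each of its points has norm less than $1$. Near any of its points, $C$ is therefore defined by finitely many of the constraints. Hence \eqref{eq:double} holds, and some constraint is active at each boundary point. On $C$, define
\[
h(x)=N(x)^2-\sum_{i\ge1}2^{-i}\sqrt{1-g_i(x)^2}.
\]
This function is continuous and locally uniformly convex on $C$. It is G\^ateaux differentiable on $\inte C$, where $\sup_i|g_i|$ is locally bounded away from $1$. The term of an active constraint makes it essentially smooth. Condition \eqref{eq:A} follows from $J\le D_h$, and condition \eqref{eq:B} from \eqref{eq:Bbound}.
\end{proof}

\end{document}
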